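# Transmission Delays and the $N/\ln N$ Limit of Transient Chaotic Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

A chaotic network of $N$ binary neurons can briefly push stimuli of different classes farther apart than stimuli of the same class. For a homogeneous network with instantaneous synapses, mean-field theory predicts that the gap between the two Hamming distances peaks at order $\sqrt N$. How large can it be in other random networks? We answer this for finitely many strongly connected populations with centered Gaussian couplings, smooth monotone activation functions, and arbitrary time constants and delays. The stimuli are fixed patterns on finitely many neurons, their squared distances have a fixed ratio $r>1$, and times range up to $N^{1/10}$. With probability tending to one, the gap never exceeds $(\kappa+o(1))N\ln r/\ln N$, where $\kappa\approx0.154$ is the same for all architectures. The order $N/\ln N$ is reached if every feedback loop has a positive delay, however small. If one loop has no delay, the gap is at most $N^{1-c}$ for some $c>0$. The constant $\kappa$ cannot be lowered: a single population approaches it along a sequence of network sizes. All statements are proved for the finite network with frozen couplings.

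## I. Introduction

Chaos amplifies the differences that identify a stimulus together with those that are only noise. Keup, Kühn, Dahmen and Helias [1] showed that a random binary network can still profit from it, because the larger difference has a head start. Their replica calculation predicts that the gap between interclass and intraclass distances peaks after $2\ln2$ updates per neuron. For a stimulus on a fixed number of neurons, the peak is of order $\sqrt N$, while the distances themselves are of order $N$. This raises the question of whether $\sqrt N$ is a property of discrete signaling or of one particular network.

Here we show that it depends on the absence of transmission delays, and we determine how far it can be improved. We allow several populations, each with its own time constant and activation function, and a separate coupling variance and delay for each pair of populations (Section II A). We first prove that the replica equation describes the finite network even when two stimuli differ in only one neuron (Section II B).

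We then show that no such architecture produces a gap above $(\kappa+o(1))N\ln r/\ln N$, where $r$ is the ratio of the squared stimulus distances (Section II C). The order $N/\ln N$ is attained exactly when all feedback loops are delayed (Section II D), and the constant $\kappa$ is optimal (Section II E). In a delayed network, the class can consequently be read from little more than $\ln^2N$ neurons (Section II F).

## II. Results

### A. Networks, stimuli, and the gap

The network consists of populations $a=1,\dots,M$ of sizes $N_a$, with $N_a/N\to p_a>0$. Neuron $i$ in population $a$ has state $x_i\in\{-1,1\}$ and input

$$
h_i(t)=\sum_b\sum_{j\in b}J_{ij}\,x_j(t-D_{ab}),\qquad J_{ij}\sim\mathcal N(0,W_{ab}/N_b),
$$

with independent couplings and delays $D_{ab}\ge0$. The neuron is updated at Poisson rate $1/\tau_a$. At an update it draws a uniform number $U\in[0,1]$ and becomes $+1$ if $U\le T_a(h_i)$, and $-1$ otherwise. Trajectories are left-continuous. We make three assumptions.

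- Each $T_a:\mathbb R\to[0,1]$ is nondecreasing and nonconstant, with a bounded continuous second derivative.
- The rows of $W$ sum to one. This is a normalization, since the coupling strength can be absorbed into $T_a$.
- The graph with an edge $b\to a$ whenever $W_{ab}>0$ is strongly connected.

The *architecture* $(M,p,W,D,\tau,T)$ does not depend on $N$. The delay of a walk in the graph is the sum of the delays of its edges. Self-loops count as cycles. The network starts at a deterministic time in $[-N^{1/10},0]$ from a deterministic state, which also serves as its history.

A stimulus $u\in\mathbb R^L$ acts on neurons $1,\dots,L$ of population 1. During $0<t\le t_j$, neuron $j$ emits $u_j$ in place of its state and skips its Poisson updates. At $t_j$ it is updated and returns to normal operation. The stimuli and the hold times $t_j>0$ are fixed as $N\to\infty$. Conditioning on the first update times of these neurons turns the presentation used in [1] into this form.

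As in [1], replicas share the couplings, the update times and the numbers $U$. Two distinct stimuli $u,u'$ have the input distance

$$
\eta(t)=\frac1{4N_1}\sum_{j=1}^L(u_j-u_j')^2\,\mathbf 1_{\{0<t\le t_j\}},\qquad \eta_0=\max_t\eta(t)\asymp\frac1N .
$$

We compare a reference $u$ with a noisy variant $u^{\rm n}$ and with a member $u^{\rm s}$ of another class, and assume

$$
\eta^{\rm s}=r\,\eta^{\rm n},\qquad r>1. \tag{1}
$$

For equal hold times this says $r=\|u^{\rm s}-u\|^2/\|u^{\rm n}-u\|^2$. For arbitrary hold times it holds if $|u_j^{\rm s}-u_j|=\sqrt r\,|u_j^{\rm n}-u_j|$ for all $j$.

Let $H^{\rm n}(t)$ and $H^{\rm s}(t)$ be the Hamming distances of the two responses from the response to $u$. The *gap* and its peak are

$$
\Delta(t)=H^{\rm s}(t)-H^{\rm n}(t),\qquad \Delta_{\max}=\sup_{0\le t\le N^{1/10}}\Delta(t).
$$

The effective dimension of [1] corresponds to $2\Delta$. "With high probability" (w.h.p.) means with probability tending to one, over couplings and updates. Positive constants $c,C$ may depend on the architecture and the stimuli, but not on $N$.

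### B. The replica equation holds down to single-neuron stimuli

For standard Gaussians $h,h'$ with correlation $1-2q$, let

$$
F_a(q)=\big\langle|T_a(h)-T_a(h')|\big\rangle,\qquad 0\le q\le\tfrac34 .
$$

For convenience we continue $F_a$ as a constant beyond $3/4$. For nonnegative functions $y_a$ that vanish at negative times, define

$$
\begin{aligned}
q_a[y](t)&=\sum_bW_{ab}\,y_b(t-D_{ab})+W_{a1}\,\eta(t-D_{a1}),\\
\mathcal F_a[y](t)&=\int_0^t\frac{e^{-(t-s)/\tau_a}}{\tau_a}\,F_a\big(q_a[y](s)\big)\,ds .
\end{aligned}\tag{2}
$$

The iterates $\epsilon^{(0)}=0$, $\epsilon^{(k+1)}=\mathcal F[\epsilon^{(k)}]$ increase to a solution of $\epsilon=\mathcal F[\epsilon]$. For $M=1$ and $D=0$, this is the cross-replica equation of [1], written for the fraction of differing neurons and with the stimulus as a source term.

**Proposition 1.** *For two distinct stimuli, let $H_a(t)$ count the neurons of population $a$ whose states differ. With high probability,*

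$$
\max_a\ \sup_{0\le t\le N^{1/10}}\big|H_a(t)/N_a-\epsilon_a(t)\big|\le CN^{-1/10}.
$$

The proof is in Appendix B. It follows that w.h.p., uniformly in this time range,

$$
\Delta(t)=\sum_aN_a\big[\epsilon_a^{\rm s}(t)-\epsilon_a^{\rm n}(t)\big]+O(N^{9/10}).\tag{3}
$$

### C. A ceiling common to all architectures

A hard threshold at zero has the transfer function

$$
F(q)=\frac2\pi\arcsin\sqrt q,\qquad G(y):=F^{-1}(y)=\sin^2\frac{\pi y}2 .
$$

Write $G^n$ for the $n$-fold iterate. For $0<y<1/2$ define

$$
\Gamma(y)=\lim_{n\to\infty}2^{-n}\ln\frac1{G^n(y)},\qquad
\psi=-\frac{\Gamma}{\Gamma'},\qquad
\kappa=\max_{0<y\le1/4}\psi(y).\tag{4}
$$

Evaluating the series in Appendix C gives $\kappa\approx0.1543$.

**Theorem 2.** *For every architecture and all stimuli satisfying (1), with high probability*

$$
\Delta_{\max}\le(\kappa+o(1))\,\frac{N\ln r}{\ln N}.
$$

Equation (2) does two things to a distance. It averages it over populations and past times, and it applies one of the maps $F_a$. In Appendix D we use $\psi$ to build a concave upper bound for the signal distance in terms of the noise distance. This bound survives both operations, which is why the architecture drops out.

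### D. The ceiling is reached in order exactly when all loops are delayed

Let $D_*$ be the smallest mean delay per edge among the cycles of the population graph.

**Theorem 3.** *Assume (1).*

*(a) If $D_*>0$, there are deterministic times $t_N=D_*\log_2\ln N+O(1)$ such that $\Delta(t_N)\ge cN/\ln N$ with high probability.*

*(b) If $D_*=0$, there is $c>0$ such that $\Delta_{\max}\le N^{1-c}$ with high probability.*

In particular, adding any fixed positive delay to the homogeneous network with centered couplings gives a peak gap of order $N/\ln N$. Without delays, no choice of time constants or block variances does so.

The proof is in Appendix E, and the following picture explains it. Each pass through the synapses takes a square root of a small distance. With a delay, only about $k=t/D_*$ passes fit into time $t$. The distances are then roughly $N^{-2^{-k}}$, and their ratio is roughly $r^{2^{-k}}$. They become macroscopic when $2^k\approx\ln N$, at which point the ratio still exceeds one by order $\ln r/\ln N$. A loop without delay allows arbitrarily many passes in an arbitrarily short time, and this erases almost all of the ratio.

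### E. The constant is optimal

**Theorem 4.** *Assume (1) and let $\kappa'<\kappa$. Consider one population with $T(h)=\frac12(1+\tanh gh)$ and delay $D$. If $g$ and $D$ are sufficiently large, then along an infinite sequence of network sizes, with high probability,*

$$
\Delta_{\max}\ge\kappa'\,\frac{N\ln r}{\ln N}.
$$

The proof is in Appendix F. The sequence of sizes is chosen so that one pass ends at the maximum of $\psi$.

Since $\epsilon$ increases with $\eta$, the upper bounds in Theorems 2 and 3(b) need only $\eta^{\rm s}\le r\eta^{\rm n}$. The lower bounds in Theorems 3(a) and 4 need only $\eta^{\rm s}\ge r\eta^{\rm n}$.

### F. Reading out the class from few neurons

Suppose we record $R$ neurons, drawn independently and uniformly at random.

**Corollary 5.** *Assume (1).*

*(a) Let $D_*>0$ and $R/\ln^2N\to\infty$. With high probability, on the recorded neurons at time $t_N$, the response to $u$ is closer to the response to $u^{\rm n}$ than to the response to $u^{\rm s}$.*

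*(b) Fix a deterministic time $t\le N^{1/10}$. One trial uses $u$, and a second uses $u^{\rm n}$ or $u^{\rm s}$ according to a fair coin. An observer learns only the population of each recorded neuron and whether its two states differ at time $t$. If $R=o(\ln^2N)$, the probability of guessing the coin tends to $1/2$ in every architecture. If $D_*=0$, the same holds for $R\le N^c$ with some $c>0$.*

The comparison in (a) is a linear readout with weights $x_i^{\rm n}-x_i^{\rm s}$, so it needs one example per class. Appendix G contains the proof.

## III. Discussion

### A. Relation to earlier work

**Distances in binary networks.** The square-root growth of perturbations in asynchronous networks goes back to van Vreeswijk and Sompolinsky [2]. The gap, and the $\sqrt N$ law that we improve, are due to Keup et al. [1]. Bauer et al. [3] recently studied the kernel of the undelayed network at infinite size, which jumps at zero stimulus distance. Our results concern the dependence on that distance which remains at finite size.

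**Layered and delayed networks.** Iterating the arcsine map is classical [4]. It governs deep sign networks, whose depth scales [5] and noise sensitivity [6] have been analyzed for independently drawn layers. The picture in Section II D is this iteration. To our knowledge, the bound over all architectures, its optimal constant, and the criterion on loop delays are new. Delays also affect the stability of spiking networks [7,8], a different question from the one treated here.

**Methods.** Rigorous mean-field limits for random dynamics on fixed time intervals are well established [9,10]. We need control from a perturbation of relative size $1/N$ over growing times. For this we combine Gaussian conditioning [11,12] with a union bound over short descriptions, an idea familiar from adaptive data analysis [13]. The function $\Gamma$ is the Green's function of a superattracting fixed point [14]. The ratio arguments in Appendices B and E follow the contraction principle for sublinear monotone maps [15].

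### B. Assumptions and open questions

The ceiling is proved for dense, centered Gaussian couplings and parameters that do not change with $N$. It does not cover nonzero mean couplings, bounded in-degree, trained weights, or inputs scaled with $N$ so that the noise stays inside a flux tube. The results are asymptotic, and we do not estimate how large $N$ must be for a given small delay.

The exponent in Theorem 3(b) is not optimized. In particular, we do not prove the finer $\sqrt N$ prediction of [1] for the undelayed network. Theorem 4 gives the optimal constant only along a sequence of sizes, whereas Theorem 3(a) gives the optimal order for all large $N$. Finally, we bound the height of the transient. How long it can be made to last, a question raised in [1], is not settled here.

## Appendices

Throughout, $N$ is large, $t_*=\min(1,t_1,\dots,t_L)$ and $D_{\max}=\max D_{ab}$. All walks start in population 1 and have at least one edge. We write $s_a$ for the least delay of a walk to $a$.

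### A. Properties of the replica equation

The difference $|T_a(h)-T_a(h')|$ is the integral of $T_a'(\theta)$ over thresholds $\theta$ between $h$ and $h'$. The derivative of $\Pr(h>\theta,h'>\theta)$ with respect to the correlation equals the joint density at $(\theta,\theta)$ [16]. Hence, for $q\le3/4$,

$$
F_a(q)=\int_0^qF'(z)\,\omega_a(z)\,dz,\qquad
\omega_a(z)=\int T_a'(\theta)\,e^{-\theta^2/[2(1-z)]}\,d\theta ,
$$

where $F'(z)=1/(\pi\sqrt{z(1-z)})$.

The weight $\omega_a$ is smooth, positive, nonincreasing and at most one. Thus $\omega_a(q)F(q)\le F_a(q)\le\omega_a(0)F(q)$. With $q=\sin^2z$ we have $qF'/F=\tan z/(2z)$, which lies in $[1/2,5/6]$. Consequently, on $(0,3/4]$,

$$
c\sqrt q\le F_a(q)\le F(q)\le\tfrac45\sqrt q,\tag{A1}
$$

$$
\tfrac12e^{-Cq}\le\frac{\omega_a(q)}{2\omega_a(0)}\le\frac{qF_a'(q)}{F_a(q)}\le\frac{qF'(q)}{F(q)}\le\frac56 .\tag{A2}
$$

So $F_a(q)/q^{5/6}$ is nonincreasing on $(0,\infty)$. For $\rho\ge1$ and $q,q'\ge0$, this gives

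$$
F_a(\rho q+q')\le\rho^{5/6}F_a(q)+F_a(q').\tag{A3}
$$

Since $F(3/4)=2/3$, we have $\epsilon_a\le2/3$ and $q_a[\epsilon]\le3/4$. Also $\epsilon_a$ is Lipschitz in time with constant $1/\tau_a$. We use four further facts.

**(i) Locality.** By induction on $k$, the increment $\epsilon_a^{(k)}-\epsilon_a^{(k-1)}$ vanishes up to the least delay of a $k$-edge walk to $a$. Therefore $\epsilon_a(t)=\epsilon_a^{(k)}(t)$ if every walk to $a$ with more than $k$ edges has delay at least $t$. In particular $\epsilon_a(t)=0$ for $t\le s_a$.

**(ii) Upper bound.** If $\eta\le\lambda\le1/25$, then $\epsilon_a^{(k)}$ and $q_a[\epsilon^{(k)}]$ are at most $\lambda^{2^{-k}}$. This follows by induction from (A1), because $\frac45\lambda^{2^{-k-1}}+\lambda\le\lambda^{2^{-k-1}}$.

**(iii) Lower bound.** There is $c_0>0$ such that, for every walk to $a$ with $k$ edges and delay $S$,

$$
\epsilon_a(S+s)\ge c_0s^2\eta_0^{2^{-k}},\qquad 0\le s\le t_* .
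$$

For $c_0\le1$, the source $\eta(s)$ obeys this bound with $k=0$. By (A1), one more edge turns the bound $c_0s^2\eta_0^{2^{-k}}$ into $c'\sqrt{c_0}\,s^2\eta_0^{2^{-k-1}}$, where $c'$ depends only on the architecture. Take $c_0=\min(1,c'^2)$.

**(iv) Persistence.** Suppose $y_b\ge m$ for all $b$ on $[t-D_{\max}-1,t]$, where $m\le3/4$. Then $q_a[y]\ge m$ on $[t-1,t]$. Hence $\mathcal F_a[y]\ge c_1\sqrt m$ on $[t,t+1]$, with a constant $c_1>0$.

### B. Proof of Proposition 1

Put $\delta=N^{-1/10}$, $t_{\max}=N^{1/10}+1$ and $\hat\epsilon_a=H_a/N_a$. Write $h_i(t)=Z_i\cdot v_a(t)$, where $Z$ is a standard Gaussian $N\times N$ matrix. For $j\in b$, the $j$th entry of $v_a(t)$ is $\sqrt{W_{ab}/N_b}$ times the output of $j$ at time $t-D_{ab}$. With primes marking the second replica,

$$
\|v_a\|^2,\ \|v_a'\|^2=1+O(1/N),\qquad \|v_a-v_a'\|^2=4q_a[\hat\epsilon].
$$

Define

$$
\Psi_a(v,v')=\frac1{N_a}\sum_{i\in a}\big|T_a(Z_i\cdot v)-T_a(Z_i\cdot v')\big|,
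$$

and let $\bar\Psi_a(v,v')$ be its mean for deterministic $v,v'$.

#### 1. Adaptively chosen vectors

Consider a procedure that queries $Zw_1,\dots,Zw_n$, choosing each $w_l$ as a function of the earlier answers. It then outputs vectors $v,v'$ of norm at most 2. For $n=O(N^{23/30})$ we claim

$$
\Pr\big(|\Psi_a(v,v')-\bar\Psi_a(v,v')|>\delta\|v-v'\|\big)\le e^{-cN^{4/5}}.\tag{B1}
$$

Append $v,v'$ to the queries and orthonormalize them in order, obtaining $e_1,\dots,e_{n+2}$. If a query lies in the preceding span, use any new orthogonal unit vector. Given the earlier answers, $Z$ is still standard Gaussian on the orthogonal complement of the earlier queries. So $Y=(Ze_1,\dots,Ze_{n+2})$ is a standard Gaussian matrix.

In this basis, write $v=\alpha$ and $v'=\alpha+\ell\beta$, with $\|\alpha\|\le2$, $\|\beta\|=1$ and $0<\ell\le4$. Then

$$
\frac{\Psi_a}{\ell}=\frac1{N_a}\sum_{i\in a}|Y_i\cdot\beta|\int_0^1T_a'(Y_i\cdot\alpha+s\ell\,Y_i\cdot\beta)\,ds .
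$$

For fixed $(\alpha,\beta,\ell)$, the summands are independent and bounded by $C|Y_i\cdot\beta|$. By the sub-Gaussian Hoeffding inequality, a deviation of $\delta/2$ from the mean has probability at most $2e^{-cN\delta^2}$.

Outside an event of probability $e^{-cN}$, all $\|Y_i\|\le N$. The average and its mean are then $CN^2$-Lipschitz in the parameters. A net of mesh $N^{-3}$ has $e^{O(n\ln N)}$ points, and $n\ln N=o(N\delta^2)$. A union bound proves (B1).

#### 2. The true trajectory

Place a time grid of mesh $N^{-2/3}$ from the starting time to $t_{\max}$. Let $[t]$ be the last grid point not after $t$. Call an update in a replica *exceptional* if replacing $v_a(t)$ by $v_a([t])$, with the same $U$, would change its outcome.

With high probability $\|Z\|\le3\sqrt N$, and every interval of length $N^{-2/3}$ contains $O(N^{1/3})$ updates. On this event $\|v_a(t)-v_a([t])\|=O(N^{-1/3})$. Exceptional updates then occur at total rate at most

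$$
C\sum_a\sum_{i\in a}\big|Z_i\cdot(v_a(t)-v_a([t]))\big|=O(N^{2/3}).
$$

The integrated rate is thus $O(N^{23/30})$. Stop the count when the integrated rate exceeds this bound, and apply Markov's inequality. It follows that w.h.p. there are at most $N^{23/30}\ln N$ exceptional updates, including any at the times $t_j$.

Now condition on all update times and numbers $U$, which are independent of $Z$. To each list of at most $N^{23/30}\ln N$ updates in the two replicas, associate the following simulation:

- At each grid point, query $Zv_a$ and $Zv_a'$ for all $a$.
- Use these inputs for all updates until the next grid point.
- Reverse the outcomes of the updates on the list.

Each simulation makes $O(N^{23/30})$ queries. Its vectors change at fewer than $N^2$ times, all fixed by the conditioning. There are $\exp(O(N^{23/30}\ln^2N))$ lists. Hence w.h.p. the deviation in (B1) occurs for no list, time or population. For the true list of exceptional updates, the simulation reproduces the true trajectory, by induction over updates. The estimate therefore holds along that trajectory.

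Suppose $q=q_a[\hat\epsilon](t)\le0.71$. Normalizing $v_a$ and $v_a'$ changes both $\bar\Psi_a$ and $\sqrt q$ by $O(1/N)$. Since $F_a$ is Lipschitz in $\sqrt q$, we get $\bar\Psi_a=F_a(q)+O(1/N)$. Moreover, either $q=0$ and $\Psi_a=0$, or $q\ge c/N$. With (A1), we conclude that w.h.p., at all such times,

$$
\Psi_a(v_a,v_a')=(1+O(\delta))\,F_a(q_a[\hat\epsilon]).\tag{B2}
$$

#### 3. Counting the differing neurons

Fix a population and omit the stimulus neurons. Let $H(s)$ count the differing neurons, and put $b_i=|T_a(h_i)-T_a(h_i')|$. An update leaves neuron $i$ differing with probability $b_i$. Define

$$
m(t)=\int_0^t\tau_a^{-1}e^{-(t-s)/\tau_a}\sum_ib_i(s)\,ds .
$$

Fix $t$ and $z_0=\pm\delta$, and let $z(s)=z_0e^{-(t-s)/\tau_a}$. The drift of $(1+z(s))^{H(s)}$, divided by its value, is

$$
\frac z{\tau_a}\sum_{i\text{ equal}}b_i+\frac z{\tau_a(1+z)}\sum_{i\text{ differing}}b_i\ \le\ \frac z{\tau_a}\sum_ib_i .
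$$

Thus $\langle(1+z_0)^{H(t)}e^{-z_0m(t)}\rangle\le1$. By Markov's inequality, $|H(t)-m(t)|\le\delta m(t)+2\delta^{-2}$ outside an event of probability $2e^{-1/\delta}$.

Take a union bound over a grid of mesh $1/N$. Within a cell, $m$ changes by $O(1)$ and, w.h.p. in all cells, $H$ changes by at most $\delta^{-2}$. Restoring the stimulus neurons changes $H$ and $m$ by at most $L$.

Let $t^\dagger$ be the first time some $\hat\epsilon_a$ exceeds $0.7$. Using (B2), w.h.p. $y=\hat\epsilon$ satisfies

$$
|y_a-\mathcal F_a[y]|\le C\delta\,\mathcal F_a[y]+CN^{-4/5}\tag{B3}
$$

up to time $\min(t^\dagger,t_{\max})$. Also $\hat\epsilon_a(t)=0$ for $t\le s_a$, because a difference in state requires a difference in input.

#### 4. Stability

Call $y$ an *approximate solution* if $0\le y_a\le1$, $y_a(t)=0$ for $t\le s_a$, and (B3) holds. We first show that, throughout its time range, any approximate solution obeys

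$$
y_a(t)\ge c\min(t-s_a,1)\,N^{-1/2}\qquad\text{for }t\ge s_a+\delta.\tag{B4}
$$

Choose a least-delay walk $1,a_1,\dots,a_m=a$ with $m\le M$, and let $S_l$ be its partial delays. Put $\bar t=\max_bs_b+D_{\max}+2$. We prove by induction on $l$ that

$$
y_{a_l}(S_l+s)\ge c\min(s,1)N^{-1/2}\qquad\text{for } l\delta/M\le s\le\bar t .
$$

For $(l-1)\delta/M<s'<t_*$, we have $q_{a_l}[y](S_l+s')\ge c/N$. This comes from the stimulus if $l=1$, and from the preceding step otherwise. Integrating (A1) gives the asserted lower bound for $\mathcal F_{a_l}[y]$. That bound is at least $cN^{-3/5}$, so (B3) transfers it to $y_{a_l}$. This proves (B4) up to time $\bar t$. For later times, apply (iv) with $m=1/N$ and then (B3) on successive unit intervals. The constant does not deteriorate.

Now let $y$ be an approximate solution up to time $t'$, and $\tilde y$ one up to time $t'+\delta$. We claim

$$
y_a(t)\le(1+C\delta)\,\tilde y_a(t+\delta)\qquad(t\le t').\tag{B5}
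$$

Let $\rho\ge1$ be the least number with $y_a(t)\le\rho\,\tilde y_a(t+\delta)$ for all $a$ and $t\le t'$. It is finite by (B4). Then

$$
q_a[y](s)\le\rho\,q_a[\tilde y](s+\delta)+f_a(s),
$$

where $f_a(s)=W_{a1}\big(\eta(s-D_{a1})-\eta(s+\delta-D_{a1})\big)_+$.

The function $f_a$ is $O(1/N)$. It is supported on a set of length at most $L\delta$, lying after $s_a+t_*/2$. Its contribution to $\mathcal F_a[y](t)$ through (A3) is therefore zero before that time. Afterwards it is $O(\delta N^{-1/2})$, which by (B4) is at most $C\delta\,\tilde y_a(t+\delta)$. For $t\ge s_a$, the additive errors in (B3) obey the same bound.

So (A3) and (B3) give $\rho\le(1+C\delta)\rho^{5/6}$, and (B5) follows.

Apply (B5) to $(y,\tilde y)=(\hat\epsilon,\epsilon)$. It gives $\hat\epsilon_a<0.69$ up to $\min(t^\dagger,t_{\max})$. Since jumps have size $O(1/N)$, we must have $t^\dagger\ge t_{\max}$. Now apply (B5) also to $(\epsilon,\hat\epsilon)$. The two bounds and the Lipschitz continuity of $\epsilon$ prove the proposition. $\square$

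### C. Shape of the function $\psi$

For $0<y<1/2$, put $v=\pi^2y/4$ and $z_n=\frac\pi2G^n(y)$. Then $z_{n+1}=\frac\pi2\sin^2z_n$, so $z_n\to0$ doubly exponentially and $z_n\le\frac2\pi v^{2^n}$. Telescoping in (4) gives

$$
\Gamma=\ln\frac1v+\sum_{n\ge0}2^{-n}\ln\frac{z_n}{\sin z_n}.\tag{C1}
$$

The series and its derivatives converge locally uniformly. The definition (4) gives $\Gamma(F(y))=\Gamma(y)/2$, and differentiating yields

$$
\psi(F(y))=F'(y)\,\psi(y).\tag{C2}
$$

**Lemma.** *The function $\psi$ is strictly concave on $(0,\bar y]$, where $\bar y=8/(3\pi^2)$. Its maximum on this interval is at a point $y_*\in(1/8,1/6)$.*

*Proof.* Let $\vartheta=y\,d/dy$. The quantity $m_n=\vartheta\ln z_n=\prod_{k<n}2z_k\cot z_k$ lies in $(0,2^n]$ and is nonincreasing in $y$. Define

$$
A=-\vartheta\Gamma=\prod_{n\ge0}z_n\cot z_n\in(0,1],\qquad
E=\vartheta\ln\frac yA=1+\sum_{n\ge0}m_nb_1(z_n),
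$$

where $b_1(z)=2z/\sin2z-1$. Then $\psi=y\Gamma/A$ and $1+\psi'=\Gamma E/A$. Therefore

$$
\vartheta\ln(1+\psi')=-\frac A\Gamma+(E-1)+\frac{\vartheta E}E.\tag{C3}
$$

With $b_2=zb_1'$, the monotonicity of $m_n$ gives $\vartheta E\le\sum_n4^nb_2(z_n)$.

On our interval, $v\le2/3$ and $z_n\le0.425$. The functions $\ln(z/\sin z)$, $\ln(\tan z/z)$, $b_1$ and $b_2$ are power series in $z^2$ with positive coefficients and no constant term. Evaluating at $0.425$ bounds them by $0.17z^2$, $0.35z^2$, $0.73z^2$ and $1.6z^2$, respectively. With $\Sigma_\beta=\sum_n\beta^nv^{2^{n+1}}$, we obtain

$$
\begin{gathered}
\Gamma\le\ln\tfrac1v+0.07\,\Sigma_{1/2},\qquad \ln\tfrac1A\le0.142\,\Sigma_1,\\
E-1\le0.3\,\Sigma_2,\qquad \vartheta E\le0.65\,\Sigma_4 .
\end{gathered}\tag{C4}
$$

For $v\le2/3$ we have $\Sigma_{1/2}\le0.56$, $\Sigma_1\le0.69$, $\Sigma_2\le2.27v^2$ and $\Sigma_4\le4.41v^2$. Hence

$$
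\frac\Gamma A\Big(E-1+\frac{\vartheta E}E\Big)
\le3.6\,e^{0.1}v^2\Big(\ln\frac1v+0.04\Big)
\le\frac{3.6\,e^{0.18}}{2e}<0.8 .
$$

By (C3), $\psi'$ is strictly decreasing.

At $y=1/8$ we have $\Gamma>1$, so $\psi'>0$. At $y=1/6$, (C4) gives $\Gamma\le0.902$, $E\le1.069$ and $1/A\le1.029$. Their product is below one, so $\psi'<0$. $\square$

### D. Proof of Theorem 2

Let $\hat\psi(y)=\psi(\min(y,y_*))$ for $y>0$. This function is positive, concave, nondecreasing and at most $\kappa$. It satisfies

$$
F'(y)\hat\psi(y)\le\hat\psi(F(y)),\qquad 0<y\le\tfrac34 .
$$

For $y\le y_*$, this follows from (C2), because $F(1/6)<0.268<\bar y$. For $y\ge y_*$, it follows from $F'\le1$ on $[1/8,3/4]$ and $F(y)\ge y_*$.

The inequality passes to every activation function. By (A1), (A2) and the fact that $\hat\psi(y)/y$ is nonincreasing,

$$
\frac{F_a'\hat\psi}{F_a}\le\frac{F'\hat\psi}{F}\le\frac{\hat\psi\circ F}{F}\le\frac{\hat\psi\circ F_a}{F_a}.\tag{D1}
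$$

Beyond $3/4$ we have $F_a'=0$, so the outer inequality holds there too.

Let $\Theta_\sigma$ be the flow of $dy/d\sigma=\hat\psi(y)$, extended by $\Theta_\sigma(0)=0$. For $\sigma\ge0$ it has three properties.

1. $\Theta_\sigma(y)\le y+\kappa\sigma$.
2. $\Theta_\sigma$ is increasing and concave, since $\Theta_\sigma'(y)=\exp\int_0^\sigma\hat\psi'(\Theta_s(y))\,ds$ is nonincreasing in $y$.
3. $F_a\circ\Theta_\sigma\le\Theta_\sigma\circ F_a$.

For the third, let $\chi'=1/\hat\psi$. The flow increases $\chi$ by $\sigma$, and (D1) says that $\chi\circ F_a-\chi$ is nonincreasing. On $(0,y_*]$ we can take $\chi=-\ln\Gamma$, which also shows that $\Theta_\sigma$ is continuous at zero.

Set $\xi=(\ln N)^{-2}$ and $y_0=\eta_0^{\rm n}/\xi$. By (C1),

$$
\sigma:=\ln\frac{\Gamma(y_0)}{\Gamma(ry_0)}=(1+o(1))\frac{\ln r}{\ln N}.
$$

Write $\Theta=\Theta_\sigma$. Then $\Theta(y_0)=ry_0$, and concavity gives $\Theta(y)\ge ry$ for $y\le y_0$. We claim

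$$
\epsilon_a^{\rm s}(t)\le(1-\xi)^{-5}\,\Theta\big(\epsilon_a^{\rm n}(t)\big)\qquad\text{for all }a,t.\tag{D2}
$$

This holds for the zeroth iterates. Suppose it holds for the $k$th. Split the corresponding input as $q_a^{\rm n}=\bar\epsilon+\bar\eta$, the two terms in (2). Jensen's inequality gives

$$
q_a^{\rm s}\le(1-\xi)^{-5}\Theta(\bar\epsilon)+r\bar\eta .
$$

On the other hand, monotonicity and concavity give

$$
\Theta(q_a^{\rm n})\ge(1-\xi)\Theta(\bar\epsilon)+\xi\,\Theta(\bar\eta/\xi)\ge(1-\xi)\Theta(\bar\epsilon)+r\bar\eta .
$$

Thus $q_a^{\rm s}\le(1-\xi)^{-6}\Theta(q_a^{\rm n})$. By (A3) and property 3,

$$
F_a(q_a^{\rm s})\le(1-\xi)^{-5}\,\Theta\big(F_a(q_a^{\rm n})\big).
$$

The time kernel in (2) has mass at most one, and $\Theta(0)=0$. A second use of Jensen's inequality therefore completes the induction. Letting $k\to\infty$ proves (D2).

By property 1, $\epsilon_a^{\rm s}-\epsilon_a^{\rm n}\le\kappa\sigma+O(\xi)$. Equation (3) finishes the proof. $\square$

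### E. Proof of Theorem 3

Let $\lambda=r\eta_0^{\rm n}$.

#### 1. All loops delayed

By (A2) and (ii), induction gives $\epsilon^{{\rm s},(k)}\ge r^{\beta_k}\epsilon^{{\rm n},(k)}$, where

$$
\beta_0=1,\qquad \beta_{k+1}=\tfrac12\beta_k\exp\big(-C\lambda^{2^{-k}}\big).
$$

The source term respects this inequality because $\beta_k\le1$.

Put $k_N=\lfloor\log_2\ln(1/\lambda)\rfloor$. For $k\le k_N+O(1)$, the sum $\sum_{j<k}\lambda^{2^{-j}}$ is bounded. Hence $\beta_k\ge c/\ln N$ for such $k$.

Take a walk that goes to a cycle of mean delay $D_*$ and then follows that cycle. After $k_N$ edges it is at some population $a$ and has delay $S=k_ND_*+O(1)$. Set $t_N=S+t_*$. By (iii), $\epsilon_a^{\rm n}(t_N)\ge c$.

Any $k$-edge walk splits into cycles and a path with fewer than $M$ edges, so its delay is at least $(k-M)D_*$. By (i), $\epsilon(t_N)=\epsilon^{(k)}(t_N)$ for some $k=k_N+O(1)$, for both stimuli. Therefore

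$$
\epsilon_a^{\rm s}(t_N)-\epsilon_a^{\rm n}(t_N)\ge c\,(r^{\beta_k}-1)\ge c'/\ln N .
$$

The other populations contribute nonnegative terms to (3). This proves (a).

#### 2. A loop without delay

Let $s_a^\circ$ be the least delay of a walk to $a$ that visits a population on a zero-delay cycle. It is finite by strong connectivity.

Walks that avoid such populations and have bounded delay have boundedly many edges. By (i) and (ii), there is thus a constant $k_0$ such that

$$
\epsilon_a^{\rm s}(t)\le\gamma:=\lambda^{2^{-k_0}}\qquad\text{for }t\le s_a^\circ .
$$

Next apply (iii) to walks that traverse the zero-delay cycle arbitrarily often. This gives $\epsilon_a^{\rm n}(s_a^\circ+s)\ge c_0s^2$ for $s\le t_*$. The inequality $\epsilon_a(t)\ge e^{-(t-t')/\tau_a}\epsilon_a(t')$ for $t\ge t'$ extends a positive lower bound over any bounded time range. Fact (iv), with a constant $m\le c_1^2$, extends it to all later times. So

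$$
\epsilon_a^{\rm n}(t)\ge c\min(t-s_a^\circ,1)^2\qquad\text{for }t\ge s_a^\circ .
$$

Put $\sigma=\gamma^{1/6}$. Let $\rho\ge1$ be the least number with $\epsilon_a^{\rm s}(t)\le\rho\,\epsilon_a^{\rm n}(t+\sigma)$ for all $a$ and $t\ge s_a^\circ$. It is finite by the last bound. At all times, $q_a^{\rm s}(t)\le\rho\,q_a^{\rm n}(t+\sigma)+2\gamma$. Hence (A1) and (A3) give

$$
\epsilon_a^{\rm s}(t)\le\rho^{5/6}\epsilon_a^{\rm n}(t+\sigma)+C\sqrt\gamma .
$$

For $t\ge s_a^\circ$, divide by $\epsilon_a^{\rm n}(t+\sigma)\ge c\sigma^2$. We obtain $\rho\le\rho^{5/6}+C\sigma$, so $\rho\le1+C'\sigma$. Lipschitz continuity now yields, at all times,

$$
\epsilon_a^{\rm s}-\epsilon_a^{\rm n}\le C\gamma^{1/6}=O(N^{-c}).\tag{E1}
$$

Together with (3), this proves (b). $\square$

### F. Proof of Theorem 4

Measure time in units of $\tau$ and take $D\ge\max_jt_j$. Write $\omega=\omega_1$ and $\omega_*=\omega(1/2)$. Then $\omega_*\to1$ as $g\to\infty$, and we assume $\omega_*\ge1/2$. On $[0,1/2]$, differentiation gives $|\omega'|\le2/e$. Hence $\omega(y)/\omega(0)\ge e^{-2y}$ there.

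Interpolate between the two stimuli with the source $\mu\eta^{\rm n}$, $1\le\mu\le r$. For $0\le s\le D$, put $e_0(s)=\mu\eta^{\rm n}(s)$ and $e_k(s)=\epsilon(kD+s)$ for $k\ge1$. Equation (2) becomes

$$
e_{k+1}(s)=\mathbf 1_{\{k\ge1\}}\,e^{-s}e_k(D)+\int_0^se^{s'-s}F_1(e_k(s'))\,ds' .\tag{F1}
$$

Let $y_k=F^k(\mu\eta_0^{\rm n})<1/2$. By induction, $e_k\le y_k$.

**A lower profile.** The function $\phi(s)=\omega_*^6(1-e^{-s/6})^6$ solves $\phi'+\phi=\omega_*\phi^{5/6}$ with $\phi(0)=0$. By (A1), $e_1\ge c\,\phi\,y_1$ for some $c\in(0,1]$ independent of $N$. For $\alpha\le1$ and $y\le1/2$, (A3) gives $F_1(\alpha y)\ge\alpha^{5/6}\omega_*F(y)$. Inserting this in (F1) yields

$$
e_k(s)\ge c^{(5/6)^{k-1}}\phi(s)\,y_k .\tag{F2}
$$

**Sensitivity.** Let $\zeta_k=\mu\,\partial_\mu e_k$. By induction and (A2), we may differentiate (F1) under the integral, and $0\le\zeta_k\le e_k$. The lower bound in (A2) then gives

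$$
\zeta_k\ge2^{-k}\exp\Big(-2\sum_{j<k}y_j\Big)e_k\ge2^{-k}e^{-2y_k}e_k\qquad\text{if }y_k\le\tfrac15 .\tag{F3}
$$

The last step uses $G(y)\le y/2$ for $y\le1/5$.

**Choice of sizes.** For $l\to\infty$, take

$$
N=\left\lceil\frac{\|u^{\rm n}-u\|^2}{4\,G^l(y_*)}\right\rceil .
$$

By (C1), $\Gamma(\mu\eta_0^{\rm n})=2^l\Gamma(y_*)+O(1)=\ln N+O(1)$. Hence $y_l\to y_*$, uniformly in $\mu$.

Fix an integer $m\ge1$ and put $k=l-m$. Then $y_k\to w_m:=G^m(y_*)$. Also

$$
2^{-k}y_k=\frac{y_k\Gamma(y_k)}{\Gamma(\mu\eta_0^{\rm n})}=\frac{A(y_k)\psi(y_k)}{\Gamma(\mu\eta_0^{\rm n})}.
$$

So (F2) and (F3) give, for $D/2\le s\le D$,

$$
\zeta_k(s)\ge(1-o(1))\,e^{-2w_m}A(w_m)\,\phi(D/2)\,\frac{\psi(y_k)}{\ln N}.
$$

For the last $m$ steps, drop the first term of the differentiated recursion (F1). Since $F'$ decreases on $(0,1/2]$, we have $F_1'(e_j)\ge\omega_*F'(y_j)$. Let $P_m$ be the probability that a sum of $m$ independent unit exponentials is at most $D/2$. By (C2), $\psi(y_k)\prod_{j=k}^{l-1}F'(y_j)=\psi(y_l)$, which tends to $\kappa$. Therefore

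$$
\zeta_l(D)\ge(1-o(1))\,\Big[e^{-2w_m}A(w_m)\,\omega_*^m\,P_m\,\phi(D/2)\Big]\frac\kappa{\ln N}.
$$

As $m\to\infty$, we have $w_m\to0$ and $A(w_m)\to1$. Choose $m$ large, and then $g$ and $D$ large, so that the bracket exceeds $\kappa'/\kappa$. Integrating over $d\mu/\mu$ from $1$ to $r$ and applying (3) at time $(l+1)D$ proves the theorem. $\square$

### G. Proof of Corollary 5

**(a)** Given the network, each recorded neuron contributes an independent term $\mathbf 1_{\{x_i\ne x_i^{\rm s}\}}-\mathbf 1_{\{x_i\ne x_i^{\rm n}\}}\in[-1,1]$. Its mean is $\Delta(t_N)/N$, which w.h.p. is at least $c/\ln N$. By Hoeffding's inequality, the sum is nonpositive with probability at most $e^{-cR/\ln^2N}+o(1)$.

**(b)** Given the network, the observations are independent. In population $a$ they are Bernoulli with parameter $H_a/N_a$. By Proposition 1, replacing this parameter by $\epsilon_a$ changes their joint law by $O(RN^{-1/10})+o(1)$ in total variation.

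Because $\epsilon_a\le2/3$, the squared Hellinger distance between the two hypotheses, per observation, is at most

$$
C\max_a\big(\sqrt{\epsilon_a^{\rm s}}-\sqrt{\epsilon_a^{\rm n}}\big)^2 .
$$

The function $\hat\psi(y)/\sqrt y$ is bounded, so $\sqrt{\Theta_\sigma(y)}\le\sqrt y+C\sigma$. By (D2), the displayed quantity is $O(1/\ln^2N)$. If $D_*=0$, it is $O(N^{-c})$ by (E1).

Squared Hellinger distance is subadditive over independent observations. In both stated ranges of $R$, the total variation distance between the hypotheses therefore tends to zero. $\square$
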